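\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vt}{V_{\text{thr}}}
\newcommand{\Vr}{V_{\text{r}}}
\newcommand{\ta}{\tau_{\text{a}}}
\newcommand{\tm}{\tau_{\text{m}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Interspike interval correlations in one-dimensional integrate-and-fire neurons beyond weak adaptation and weak noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spike-triggered adaptation correlates the interspike intervals of a neuron. For integrate-and-fire models, analytical expressions for these correlations have required weak adaptation or weak noise. We remove both requirements for one-dimensional models with white noise, one exponentially decaying adaptation current, finite threshold and reset, and a locally Lipschitz drift that exceeds a positive constant at very negative potentials. The serial correlation coefficients $\rho_k$ are limits of explicit $N\times N$ matrix expressions, with an error $O(e^{-c\sqrt N})$ summed over all lags, and they have an asymptotic expansion in discrete decay modes. For a small adaptation strength $\alpha$, the $j$th mode has amplitude $O(\alpha^j)$. The known geometric law is the leading part of the first mode, and for the perfect integrator the sequence ceases to be geometric at order $\alpha^2$. We also prove that $\rho_1<0$ for every positive adaptation strength and noise intensity. The sum of all the coefficients is negative for the perfect integrator, and also for the leaky integrator under an explicit, noise-independent bound on $\alpha$.
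\end{abstract}

\maketitle

\section{Introduction}

In many neurons each spike activates a slow inhibitory current, which lowers the firing rate during a sustained stimulus \cite{benda2003}. The current outlasts the interspike interval (ISI) in which it was triggered, so it also makes successive ISIs dependent. In simulations a short interval tends to be followed by a long one \cite{liu2001}, and the same pattern is found in sensory and cortical recordings \cite{ratnam2000,farkhooi2009}. This matters for rate coding, because the long-time variance of the spike count is proportional to $1+2\sum_k\rho_k$, where $\rho_k$ is the serial correlation coefficient (SCC) at lag $k$ \cite{cox}.

For noisy integrate-and-fire (IF) neurons, the SCCs have been calculated in two limits. The first is weak adaptation. Using a hidden Markov description \cite{vreeswijk}, Urdapilleta \cite{urda2011} obtained $\rho_1$ to first order in the adaptation strength $\alpha$, together with the law
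\begin{equation}\label{eq:old}
\rho_k=[\phi_0^L(1/\ta)]^{k-1}\rho_1 .
\end{equation}
Here $\ta$ is the adaptation time constant and $\phi_0^L$ is the Laplace transform of the ISI density without adaptation. This result also covers noise-driven firing \cite{urda2016}, but in the simulations of Ref.~\cite{urda2011} it loses accuracy once adaptation lowers the rate by more than about $20\%$. The second limit is weak noise. By linearizing around a tonic firing cycle, Schwalger and Lindner \cite{schwalger2013}, extending Ref.~\cite{schwalger2010}, found another geometric sequence, with no restriction to small $\alpha$. For one-dimensional models it has $\rho_1<0$ and $\sum_k\rho_k<0$. That theory was later extended to subthreshold adaptation \cite{shiau2015} and to colored noise \cite{ramlow2021}. Outside these limits, Braun, Thul, and Longtin \cite{braun2017} computed $\rho_1$ numerically from iterated Fokker-Planck problems. Other approaches replace the threshold dynamics by a hazard function or by discrete states \cite{farkhooi2011,schwalger2010b}.

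Here we treat the model of Ref.~\cite{urda2011} without a small parameter, under a mild condition on the drift, stated as (H) below. Theorem~\ref{th:main} gives a convergent matrix formula for the SCCs at all lags, for every adaptation strength and noise intensity. Its only inputs are the coefficients of the first-passage-time (FPT) expansion of Refs.~\cite{urdaFPT,urda2012,urda2015}, and the matrices have closed forms for the perfect and (if the two time constants differ) the leaky IF neuron. Theorem~\ref{th:weak} extends Eq.~(\ref{eq:old}) to all orders in small $\alpha$, with errors controlled at all lags. Theorem~\ref{th:sign} shows that $\rho_1<0$ throughout this class of models. It also shows that $\sum_k\rho_k<0$ for the perfect IF neuron, and for the leaky one up to an explicit value of $\alpha$. To our knowledge these signs had been derived, for this model, only in the two limits above.

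The method is to let the transition operator of the adaptation variable act on a space of entire functions, where it is compact. This strategy comes from the theory of transfer operators \cite{ruelle1976}, in which Fock spaces \cite{hilgert} and eigenvalue bounds by finite-rank approximation \cite{bandtlow2008} are established tools. The new step is the first-passage estimate of Lemma~\ref{lem:key}, which makes the strategy work for arbitrarily strong adaptation.

\section{Theoretical framework}

\subsection{Basic model}

Below threshold, the membrane potential $V$ and the adaptation variable $x$ obey
\begin{equation}
\frac{dV}{dt}=g(V)+\mu-\frac{x}{\ta}+\xi(t),\qquad \frac{dx}{dt}=-\frac{x}{\ta},
\end{equation}
where $\xi$ is Gaussian white noise with $\langle\xi(t)\xi(t')\rangle=2D\delta(t-t')$ and $D>0$. When $V$ reaches $\Vt$, a spike is recorded, $V$ is reset to $\Vr<\Vt$, and $x$ increases by $\alpha$. Both $\Vr$ and $\Vt$ are finite, and we put $L=\Vt-\Vr$.

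Unless stated otherwise, we measure time in units of $\ta$, and $V$, $x$, $\alpha$ in units of $\sqrt{4D\ta}$. This leaves the SCCs unchanged. Write $b$ for the drift $g+\mu$ in these units. An interval that starts with adaptation strength $x$ is then the FPT $\tau$ to $\Vt$ of
\begin{equation}\label{eq:sde}
dV_t=[b(V_t)-xe^{-t}]\,dt+dW_t/\sqrt2,\qquad V_0=\Vr ,
\end{equation}
with $W$ a standard Wiener process. We write $\PP_x$ and $\E_x$ for its law and expectation, and allow any real $x$. Our standing assumption is
\begin{equation}\tag{H}
b \text{ is locally Lipschitz on } (-\infty,\Vt]\quad\text{and}\quad \liminf_{v\to-\infty}b(v)>0 .
\end{equation}
It does not depend on $D$. It holds for the perfect IF model ($g=0$) with $\mu>0$, and for the leaky ($g=-V/\tm$), quadratic, and exponential models with any $\mu$.

Let $\varepsilon_n$ be the value of $x$ just after the $n$th spike, and let $\tau_n$ be the following ISI. Given the past, $\tau_n$ has the law of $\tau$ under $\PP_{\varepsilon_n}$, and
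\begin{equation}\label{eq:update}
\varepsilon_{n+1}=\varepsilon_ne^{-\tau_n}+\alpha .
\end{equation}
Thus $(\varepsilon_n)$ is a Markov chain on $[0,\infty)$. In its stationary state, which is constructed in Lemma~\ref{lem:stat}, we set
\begin{equation}
R_k=\Cov(\tau_0,\tau_k),\qquad \rho_k=R_k/R_0 .
\end{equation}

Throughout, $c$ and $C$ are positive constants that may depend on the model and may change from line to line. We use $x_\pm=\max(\pm x,0)$, $\bar b=\max_{[\Vr,\Vt]}b_+$, and
\begin{equation}
q=e^{-\tau},\qquad m(x)=\E_x\tau,\qquad M=\sqrt2\int_0^\tau e^{-t}\,dW_t,\qquad Z_z=e^{-zM-z^2(1-q^2)/2}\quad(z\in\mathbb C).
\end{equation}
The first lemma collects standard properties of a single interval.

\begin{lemma}\label{lem:fpt}
Assume (H) and let $x$ be real.
\begin{enumerate}
\item[(i)] $\E_xe^{c\tau}\le Ce^{C|x|}$, and the law of $\tau$ has infinite support.
\item[(ii)] $\PP_x(\tau\le t)\le2e^{-L^2/(16t)}$ whenever $(\bar b+x_-)t\le L/2$.
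\item[(iii)] On paths stopped at $\tau$, $\PP_x$ has density $Z_x$ with respect to $\PP_0$.
\item[(iv)] The function $m$ is nondecreasing, and $m'(0)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (H), $b$ is bounded below, so $V$ cannot escape to $-\infty$ in finite time. The function
\[
p(v)=4\int_{-\infty}^v\exp\Big(-4\int_u^vb\Big)du
\]
is positive, is bounded on $(-\infty,\Vt]$ by some $\bar p$, and solves $p'/4+bp=1$. Put $w(v)=\int_v^{\Vt}p\ge0$. For $t\le\tau$, It\^o's formula gives
\begin{equation}\label{eq:ito}
w(V_t)+t=w(\Vr)+x\int_0^te^{-s}p(V_s)\,ds+\mathcal N_t ,
\end{equation}
where $\mathcal N$ is a martingale with $\langle\mathcal N\rangle_t\le\bar p^2t/2$. The exponential supermartingale of $2\mathcal N/\bar p^2$ and Fatou's lemma yield
\[
\E_xe^{\tau/\bar p^2}\le e^{2[w(\Vr)+\bar p|x|]/\bar p^2}.
\]
On $\{\tau>t\}$ we have $L>(\inf b-|x|)t+W_t/\sqrt2$. Hence $\PP_x(\tau\le t)>0$ for all $t>0$. Since $\tau>0$, this completes (i).

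If $\tau\le t$, consider the path after its last visit to $\Vr$. It gives $L\le(\bar b+x_-)t+\sqrt2\sup_{s\le t}|W_s|$. The bound $\PP(\sup_{s\le t}|W_s|\ge u)\le2e^{-u^2/(2t)}$ proves (ii). Statement (iii) is Girsanov's theorem. Novikov's condition holds because the quadratic variation of $M$ is $1-q^2\le1$.

For a fixed noise path, increasing $x$ lowers the solution of Eq.~(\ref{eq:sde}), so $m$ is nondecreasing. Taking expectations in Eq.~(\ref{eq:ito}) at time $\tau$ and using (iii), we get $m'(0)=\E_0\int_0^\tau e^{-s}p(V_s)\,ds>0$.
\end{proof}

By (iii), $\E_0e^{-xM}\le e^{x^2/2}$. Thus $M$ has all exponential moments, and for $s\ge0$ the function
\begin{equation}\label{eq:phi}
\E_0[Z_ze^{-s\tau}]=\sum_{j\ge0}z^j\phi_j^L(s)
\end{equation}
is entire in $z$. Its coefficients $\phi_j^L$ are those of the FPT expansion in Refs.~\cite{urda2011,urdaFPT,urda2012,urda2015}. We abbreviate $\varphi_n=\phi_0^L(n)=\E_0q^n$, so that $1=\varphi_0>\varphi_1>\cdots$ and $\varphi_n\to0$.

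\subsection{Statistics of the adaptation strength}

For an entire function $f$ and $j=0,1,2$, define
\begin{equation}\label{eq:T}
T_jf(z)=\E_0[\tau^jZ_z\,f(qz+\alpha)],\qquad T=T_0 .
\end{equation}
These functions are jointly entire in $(z,\alpha)$. For $x,\alpha\ge0$, $T_jf(x)$ is the expectation of $\tau_0^jf(\varepsilon_1)$ given $\varepsilon_0=x$. So $T$ is the transition operator of the chain, $T\one=\one$, and $T_1\one=m$.

We need a growth condition on $f$ that these operators strictly improve. For $z=x+iy$ and $a>0$, let
\[
\omega(z)=y^2+a|z|^2 .
\]
In the next proof, the jump $\alpha$ costs a factor $e^{O(a)|z|}$ when $x>0$. The time needed to travel from reset to threshold gains a factor $e^{-c\sqrt a|z|}$. For small $a$ the gain is the larger one, whatever the size of $\alpha$.

\begin{lemma}\label{lem:key}
Assume (H) and let $\bar\alpha>0$. For each sufficiently small $a>0$ there are $c,C>0$ and a complex neighborhood $U$ of $[0,\bar\alpha]$ such that
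\begin{equation}\label{eq:key}
\E_0\big[(1+\tau^2)\,|Z_z|\,e^{\omega(qz+\alpha)}\big]\le Ce^{\omega(z)-c|z|}\qquad(z\in\mathbb C,\ \alpha\in U).
\end{equation}
\end{lemma}

\begin{proof}
Let $a\le1$, and let $\alpha$ be within distance $\delta\le1$ of $[0,\bar\alpha]$. Expanding the quadratic form $\omega$ gives
\[
\omega(qz+\alpha)\le q^2\omega(z)+2a\bar\alpha x_++4\delta|z|+C .
\]
Moreover $|Z_z|=Z_xe^{y^2(1-q^2)/2}$ and
\[
q^2\omega(z)+y^2(1-q^2)/2\le\omega(z)-a(1-q^2)|z|^2 .
\]
By Lemma~\ref{lem:fpt}(iii), the left side of Eq.~(\ref{eq:key}) is therefore at most
\[
Ce^{\omega(z)+2a\bar\alpha x_++4\delta|z|}\,I(z),\qquad I(z)=\E_x\big[(1+\tau^2)e^{-a(1-q^2)|z|^2}\big].
\]
This is locally bounded, so we may assume that $|z|$ is large. Let $0<t\le1/2$, so that $1-e^{-2t}\ge t$. Splitting according to $\tau\le t$, $t<\tau\le1$, and $\tau>1$, and using Lemma~\ref{lem:fpt}(i), we get
\[
I(z)\le2\PP_x(\tau\le t)+2e^{-at|z|^2}+Ce^{C|z|-a|z|^2/2}.
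\]
If $x\ge0$, take $t=1/(\sqrt a\,|z|)$. If $x<0$, take $t=L/(4|z|)$. In both cases Lemma~\ref{lem:fpt}(ii) applies for large $|z|$, and
\[
I(z)\le Ce^{-\sqrt a\,\min(1,L^2/16)|z|}\quad(x\ge0),\qquad I(z)\le Ce^{-aL|z|/4}\quad(x<0).
\]
For every sufficiently small $a$ we have $2a\bar\alpha<\sqrt a\min(1,L^2/16)$. Choosing $\delta$ small then proves the claim.
\end{proof}

Fix $\bar\alpha$ above the adaptation strength of interest, and fix $a$ such that Lemma~\ref{lem:key} holds for both $a$ and $2a$. Put $\kappa=1+2a$. Let $\HH$ be the Hilbert space of entire functions
\begin{equation}\label{eq:space}
f(z)=e^{-z^2/2}F(z),\qquad F(z)=\sum_{n\ge0}F_nz^n,\qquad \|f\|^2=\sum_{n\ge0}|F_n|^2\,n!\,\kappa^{-n}<\infty .
\end{equation}
Let $\Pi_N$ be the orthogonal projection that keeps the terms with $n<N$. The norm depends on $a$, but the basis $z^ne^{-z^2/2}$ and the truncation rule do not.

\begin{lemma}\label{lem:compact}
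The space $\HH$ contains all polynomials and all exponentials $e^{sz}$. For $\alpha\in U$, the operators $T_j$ are compact on $\HH$, depend holomorphically on $\alpha$, and satisfy
\begin{equation}\label{eq:trunc}
\|T_j-\Pi_NT_j\|\le Ce^{-c\sqrt N}\qquad(N\ge0).
\end{equation}
\end{lemma}

\begin{proof}
Note that $|e^{-z^2/2}|\,e^{\kappa|z|^2/2}=e^{\omega(z)}$. The Cauchy-Schwarz inequality therefore gives
\begin{equation}\label{eq:point}
|f(z)|\le\|f\|e^{\omega(z)} .
\end{equation}
Conversely, suppose that $f$ is entire and $|f|\le e^{\omega-c|z|}$. Then $|F_0|\le1$. For $n\ge1$, Cauchy's estimate on $|z|=\sqrt{n/\kappa}$ and the bound $n!\le e\sqrt n\,(n/e)^n$ give
\[
|F_n|^2\,n!\,\kappa^{-n}\le e\sqrt n\,e^{-2c\sqrt{n/\kappa}} .
\]
Up to a constant factor, this applies to polynomials and exponentials. By Eqs.~(\ref{eq:key}) and (\ref{eq:point}), it also applies to $T_jf$ for $\|f\|\le1$. Summing over $n\ge N$ proves Eq.~(\ref{eq:trunc}), and hence compactness. A bounded family of operators with holomorphic matrix elements is holomorphic in norm.
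\end{proof}

We will use the following facts of perturbation theory \cite{kato}. Suppose that a circle avoids the spectrum of a bounded operator. Under a perturbation of sufficiently small norm $\delta$, the resolvent on the circle changes by $O(\delta)$, and the spectral projections for the inside and the outside keep their ranks. If the perturbation is holomorphic, so are the resolvent, these projections, and any isolated simple eigenvalue.

\begin{lemma}\label{lem:stat}
Assume (H) and let $0\le\alpha\le\bar\alpha$. The chain $(\varepsilon_n)$ has a unique stationary law $\nu$, to which it converges in distribution from every initial state, and $\nu(e^{2ax^2})<\infty$. On $\HH$, the eigenvalue $1$ of $T$ is algebraically simple, with spectral projection $Q_0f=\nu(f)\one$. All other eigenvalues have modulus less than $1$. For $\alpha=0$, the nonzero eigenvalues are the $\varphi_n$, and each is simple.
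\end{lemma}

\begin{proof}
Let $G(x)=e^{2ax^2}$. Lemma~\ref{lem:key}, with $2a$ in place of $a$, gives $TG\le G/2+C$ on $[0,\infty)$. Hence $T^nG\le2^{-n}G+2C$. The chain is Feller by Eq.~(\ref{eq:T}) and dominated convergence. Its time-averaged laws are tight, so they have a limit point $\nu$, which is stationary and satisfies $\nu(G)<\infty$. By Eq.~(\ref{eq:point}), restriction maps $\HH$ continuously into $L^2(\nu)$.

Let $\alpha>0$, and suppose that $Tf=\lambda f$ with $f\ne0$ and $|\lambda|\ge1$. The mean conditional variance of $f(\varepsilon_1)$ is
\[
\nu\big(T|f|^2-|Tf|^2\big)=(1-|\lambda|^2)\,\nu(|f|^2)\le0 .
\]
So for some $x\ge\alpha$, the variable $f(qx+\alpha)$ is $\PP_x$-almost surely constant. By Lemma~\ref{lem:fpt}(i), $f$ is constant on a bounded infinite set. Being entire, it is constant, and $\lambda=1$. There is no Jordan block at $1$, because $Tf=f+\one$ contradicts $\nu T=\nu$.

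For $\alpha=0$, $T$ maps $z^ne^{-z^2/2}$ to $\varphi_nz^n+O(z^{n+1})$, so its matrix is triangular. The nonzero eigenvalues of $\Pi_NT$ are $\varphi_0,\dots,\varphi_{N-1}$, and Eq.~(\ref{eq:trunc}) gives the stated spectrum.

In both cases compactness implies that $T^n$ converges in norm to a projection onto the constants. This projection is $Q_0$, since $\nu T=\nu$. Applied to $e^{isz}$ with $s$ real, this shows that the characteristic function of $\varepsilon_n$ converges to that of $\nu$, from every initial state. Uniqueness follows.
\end{proof}

Lemmas~\ref{lem:fpt}(i) and \ref{lem:stat} give $0<R_0<\infty$, so the SCCs are well defined.

\section{Results}

\subsection{Correlations at arbitrary adaptation strength}

One step of the chain consists of a first passage and a jump. We represent them by two matrices with indices $l,n\ge0$. The first is lower triangular and does not depend on $\alpha$:
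\begin{equation}\label{eq:K}
\mathsf K_{ln}(s)=\sum_{\substack{i,j,h\ge0\\ 2i+2j+h=l-n}}\frac{(-1)^j}{2^{i+j}\,i!\,j!}\;\phi_h^L(n+2j+s).
\end{equation}
The second does not depend on the drift:
\begin{equation}\label{eq:S}
\mathsf S_{ln}=e^{-\alpha^2/2}\sum_{i=0}^{\min(l,n)}\binom ni\frac{(-1)^{l-i}\alpha^{l+n-2i}}{(l-i)!}.
\end{equation}
Restrict both to $l,n<N$, and form the $N\times N$ matrices
\begin{equation}
\mathsf T_j=\big[(-\partial_s)^j\mathsf K(s)\big]_{s=0}\,\mathsf S,\qquad j=0,1,2 .
\end{equation}

\begin{theorem}\label{th:main}
Assume (H), and let $\alpha>0$ and $D>0$ be arbitrary.
\begin{enumerate}
\item[(a)] For all large $N$, $\mathsf T_0$ has a unique eigenvalue of largest modulus, and it is simple. Let $\mathsf u$ and $\mathsf v$ be its left and right eigenvectors, with $\mathsf u\mathsf v=1$. There are $c,C>0$ and $r<1$, independent of $k$ and $N$, such that for all $k\ge1$
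\begin{equation}\label{eq:main}
\left|\,\rho_k-\frac{\mathsf u\,\mathsf T_1\mathsf T_0^{k-1}(1-\mathsf v\mathsf u)\,\mathsf T_1\mathsf v}{\mathsf u\,\mathsf T_2\mathsf v-(\mathsf u\,\mathsf T_1\mathsf v)^2}\,\right|\le Cr^ke^{-c\sqrt N}.
\end{equation}
\item[(b)] The nonzero eigenvalues of $T$ are the nonzero limits of eigenvalues of $\mathsf T_0$ as $N\to\infty$. Listed with multiplicity as $1=\lambda_0>|\lambda_1|\ge|\lambda_2|\ge\cdots$, they satisfy $|\lambda_j|\le Ce^{-c\sqrt j}$. For every $r\in(0,1)$,
\begin{equation}\label{eq:modes}
\rho_k=\sum_{r\le|\lambda|<1}A_\lambda(k)\,\lambda^{k-1}+O(r^k).
\end{equation}
The sum runs over distinct eigenvalues, and $A_\lambda$ is a polynomial of degree less than the multiplicity of $\lambda$.
\item[(c)] Each $\rho_k$ is a real-analytic function of $\alpha$ on $[0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first identify the matrices. In terms of the function $F$ of Eq.~(\ref{eq:space}), the shift $f\mapsto f(\cdot+\alpha)$ is
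\[
F(z)\mapsto e^{-\alpha z-\alpha^2/2}F(z+\alpha).
\]
It sends $z^n$ to $\sum_l\mathsf S_{ln}z^l$. The first-passage map $f\mapsto\E_0[q^sZ_zf(qz)]$ is
\[
F(z)\mapsto e^{z^2/2}\,\E_0\big[q^sZ_ze^{-q^2z^2/2}F(qz)\big].
\]
Expanding the two Gaussians and using Eq.~(\ref{eq:phi}) shows that it acts on Taylor coefficients by $\mathsf K(s)$. Because $\mathsf K$ is lower triangular, the first $N$ coefficients of the output depend only on the first $N$ of the input. Hence $\mathsf T_j$ is exactly the matrix of $\Pi_NT_j$ on the range of $\Pi_N$.

The Markov property gives $\langle\tau_0\tau_k\rangle=\nu(T_1T^{k-1}m)$. Since $m=T_1\one$ and $\tr[Q_0B]=\nu(B\one)$ for any bounded $B$, we have
\begin{equation}\label{eq:cov}
R_k=\tr\big[Q_0T_1T^{k-1}(1-Q_0)T_1\big]\quad(k\ge1),\qquad R_0=\tr[Q_0T_2]-\big(\tr[Q_0T_1]\big)^2 .
\end{equation}
By Lemma~\ref{lem:stat}, some circle $|\zeta|=r<1$ encloses the whole spectrum except $1$. Then
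\begin{equation}\label{eq:contour}
T^{k-1}(1-Q_0)=\frac1{2\pi i}\oint_{|\zeta|=r}\zeta^{k-1}(\zeta-T)^{-1}d\zeta .
\end{equation}
Now replace each $T_j$ by $\Pi_NT_j$. By Eq.~(\ref{eq:trunc}), the integral, which is $O(r^k)$, changes by $O(r^ke^{-c\sqrt N})$. The projection $Q_0$ changes by $O(e^{-c\sqrt N})$ and keeps rank one, so the same bound holds in trace norm. Its new range lies in the range of $\Pi_N$, where it acts as $\mathsf v\mathsf u$. The expressions in Eq.~(\ref{eq:cov}) thus become the numerator and the denominator in Eq.~(\ref{eq:main}). As $R_0>0$, this proves (a).

Convergence of the eigenvalues also follows from Eq.~(\ref{eq:trunc}). Since $\Pi_NT$ has rank at most $N$, the singular values $s_0\ge s_1\ge\cdots$ of $T$ satisfy $s_N\le Ce^{-c\sqrt N}$. Weyl's inequality \cite{simon} gives
\[
|\lambda_j|^{j+1}\le\prod_{i\le j}|\lambda_i|\le\prod_{i\le j}s_i ,
\]
and the bound on $\lambda_j$ follows. To get Eq.~(\ref{eq:modes}), shrink the circle in Eq.~(\ref{eq:contour}) to a radius just below the given $r$ and collect the residues. This proves (b).

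Finally, Eqs.~(\ref{eq:cov}) and (\ref{eq:contour}) are holomorphic in $\alpha$ near each point of $[0,\bar\alpha]$, where $R_0>0$. Since $\bar\alpha$ is arbitrary, (c) follows.
\end{proof}

For linear drifts, $\mathsf K$ can be written in closed form. Let $b(v)=\mu-\gamma v$ in our units, with $\gamma=0$ for the perfect model and $\gamma=\ta/\tm\ne1$ for the leaky one. [For $\gamma=1$, Eq.~(\ref{eq:K}) still applies.] For $s\ge0$, a positive solution of $\psi''/4+b\psi'=s\psi$ that is bounded at $-\infty$ is
\begin{equation}\label{eq:psi}
\psi_s(v)=
\begin{cases}
e^{\theta(s)v},\quad\theta(s)=2\big(\sqrt{\mu^2+s}-\mu\big), & \gamma=0,\\[2pt]
H_{-s/\gamma}\big(\sqrt{2/\gamma}\,(\mu-\gamma v)\big), & \gamma>0,
\end{cases}
\end{equation}
where $H$ is the Hermite function. We use the known equivalence between an exponential drift and a moving threshold \cite{lindner2005}. The process $X_t=V_t+xe^{-t}/(\gamma-1)$ solves $dX=b(X)\,dt+dW/\sqrt2$. So $e^{-(n+s)t}\psi_{n+s}(X_t)$ is a bounded martingale up to $\tau$, and
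\[
\E_x\Big[q^s\,(qx)^n\,\psi_{n+s}\Big(\Vt+\frac{qx}{\gamma-1}\Big)\Big]=x^n\,\psi_{n+s}\Big(\Vr+\frac{x}{\gamma-1}\Big).
\]
Comparing Taylor coefficients gives
\begin{equation}\label{eq:linear}
\mathsf K(s)=\mathsf B(s,\Vr)\,\mathsf B(s,\Vt)^{-1},\qquad
\sum_l\mathsf B_{ln}(s,v)z^l=z^ne^{z^2/2}\,\psi_{n+s}\Big(v+\frac z{\gamma-1}\Big).
\end{equation}
The matrices $\mathsf B$ are lower triangular with positive diagonal, so Eq.~(\ref{eq:linear}) holds exactly for each $N\times N$ truncation.

\subsection{Loss of the geometric law}

For small $\alpha$, the modes in Eq.~(\ref{eq:modes}) enter one order at a time. To state this, write $m(z)=\sum_jm_jz^j$, so that $m_j=\langle\tau\rangle_{\phi_j}$ in the notation of Ref.~\cite{urda2011}. With $\Var_0$ and $\Cov_0$ taken under $\PP_0$, put
\[
\sigma^2=\Var_0\tau,\qquad \chi_j=\Cov_0(\tau,q^j),\qquad \eta=\frac{\phi_1^L(1)}{\varphi_1-\varphi_2},\qquad
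\Gamma=\frac{1+\varphi_1}{1-\varphi_2}\,\chi_2-\frac{2\varphi_2}{\varphi_1-\varphi_2}\,\chi_1 .
\]

\begin{theorem}\label{th:weak}
Assume (H). Let $J\ge1$ and $\varphi_{J+1}<r<\varphi_J$. For $1\le j\le J$ there are real-analytic functions $\lambda_j(\alpha)$ and $A_j(\alpha)$ near $0$, with $\lambda_j(0)=\varphi_j$ and $A_j=O(\alpha^j)$, such that
\begin{equation}\label{eq:weak}
\Big|\rho_k-\sum_{j=1}^JA_j(\alpha)\,\lambda_j(\alpha)^{k-1}\Big|\le C\alpha^{J+1}r^k
\end{equation}
for all $k\ge1$ and $0\le\alpha\le\alpha_*$. Here $C$ and $\alpha_*>0$ do not depend on $k$. Moreover,
\begin{align}
\lambda_1&=\varphi_1(1+2\eta\alpha)+O(\alpha^2),\label{eq:l1}\\
A_1&=\frac{m_1\chi_1}{(1-\varphi_1)\sigma^2}\,\alpha+O(\alpha^2),\label{eq:A1}\\
A_2&=\frac{(m_2-\eta m_1)\,\Gamma}{(1-\varphi_1)\sigma^2}\,\alpha^2+O(\alpha^3).\label{eq:A2}
\end{align}
\end{theorem}

Equation~(\ref{eq:A1}) and $\lambda_1(0)=\varphi_1$ recover Eqs.~(23) and (26) of Ref.~\cite{urda2011}.

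\begin{proof}
By Lemmas~\ref{lem:compact} and \ref{lem:stat}, for $\alpha$ in a small complex disk the spectrum of $T$ in $|\zeta|\ge r$ consists of simple eigenvalues $\lambda_0=1,\lambda_1,\dots,\lambda_J$. They and their projections $Q_j$ are holomorphic in $\alpha$. We extend $\nu$ to this disk by $Q_0f=\nu(f)\one$, and put $Q_<=1-\sum_{j=0}^JQ_j$. Equation~(\ref{eq:cov}) becomes
\begin{equation}\label{eq:split}
\rho_k=\sum_{j=1}^JA_j\lambda_j^{k-1}+\frac{\nu(T_1T^{k-1}Q_<m)}{R_0},\qquad A_j=\frac{\nu(T_1Q_jm)}{R_0}.
\end{equation}
For real $\alpha$ the operators have real matrices, so $\lambda_j$ and $A_j$ are real. The last term of $\rho_k$ is holomorphic. By the resolvent integral over $|\zeta|=r$, it is bounded by $Cr^k$ on a disk that does not depend on $k$.

Given a holomorphic family $\alpha\mapsto f_\alpha\in\HH$, define its $n$-jet as the Taylor polynomial of $f_\alpha(z)$ of total degree at most $n$ in $(z,\alpha)$. Since $qz+\alpha$ is homogeneous of degree one, Eq.~(\ref{eq:T}) shows that each $T_j$ preserves the families with zero $n$-jet. Thus $T$ induces a linear map $\bar T$ on the finite-dimensional space of $n$-jets. We have
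\begin{equation}\label{eq:jet}
T(z^i\alpha^l)=\alpha^l\,\E_0(qz+\alpha)^i+\text{terms of higher total degree}.
\end{equation}
Order the monomials by increasing total degree, and within each degree by decreasing power of $z$. Then $\bar T$ is triangular, and its spectrum is $\{\varphi_0,\dots,\varphi_n\}$.

If $\zeta$ is outside the spectrum of $T$ at $\alpha=0$, the $n$-jet of $(\zeta-T)^{-1}f$ is $(\zeta-\bar T)^{-1}$ applied to the $n$-jet of $f$. Integrating over the contours that define the projections, we conclude that
\begin{enumerate}
\item[(1)] $Q_<f$ has zero $J$-jet, and $Q_jf$ has zero $(j-1)$-jet for $j\ge1$;
\item[(2)] if $f$ has zero $n$-jet, so does $Q_0f$, that is, $\nu(f)=O(\alpha^{n+1})$.
\end{enumerate}
Hence $A_j=O(\alpha^j)$, and the remainder in Eq.~(\ref{eq:split}) has a zero of order at least $J+1$ at $\alpha=0$. The Schwarz lemma turns the bound $Cr^k$ into Eq.~(\ref{eq:weak}).

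To compute the coefficients, take $J\ge2$. At $\alpha=0$, comparing Taylor coefficients shows that the eigenfunction for $\varphi_1$ is $f_1=z+\eta z^2+O(z^3)$. The corresponding left eigenvector is $f\mapsto f'(0)$. Since $(\partial_\alpha T)f=T(f')$, first-order perturbation theory gives $\lambda_1'(0)=\varphi_1f_1''(0)$. This is Eq.~(\ref{eq:l1}).

By (1) and Eq.~(\ref{eq:jet}), the part of $Q_jm$ of total degree $j$ solves $\E_0P(qz+\alpha,\alpha)=\varphi_jP(z,\alpha)$. It is therefore a multiple $\beta_jP_j$ of
\[
P_1=z-\frac{\alpha}{1-\varphi_1},\qquad P_2=z^2-\frac{2\varphi_1}{\varphi_1-\varphi_2}\,\alpha z+\text{const}\cdot\alpha^2 .
\]
At $\alpha=0$, (1) gives $m=m_0+\beta_1f_1+\beta_2z^2+O(z^3)$. So $\beta_1=m_1$ and $\beta_2=m_2-\eta m_1$. Since $\nu(TQ_jm)=0$, we may replace $T_1$ by $T_1-m_0T$ in $A_j$. Using (2),
\[
R_0A_j=\beta_j\,\nu\big(\Cov_0[\tau,P_j(qz+\alpha,\alpha)]\big)+O(\alpha^{j+1}),
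\]
where $\nu$ acts on the variable $z$. For $j=1,2$ the covariances are
\[
\chi_1z\qquad\text{and}\qquad \chi_2z^2-\frac{2\varphi_2}{\varphi_1-\varphi_2}\,\chi_1\alpha z .
\]
The identity $\nu T=\nu$, together with (2) and Eq.~(\ref{eq:jet}), gives the moments found in Ref.~\cite{urda2011},
\[
\nu(z)=\frac{\alpha}{1-\varphi_1}+O(\alpha^2),\qquad \nu(z^2)=\frac{\alpha^2(1+\varphi_1)}{(1-\varphi_1)(1-\varphi_2)}+O(\alpha^3).
\]
As $R_0=\sigma^2+O(\alpha)$, Eqs.~(\ref{eq:A1}) and (\ref{eq:A2}) follow.
\end{proof}

Both the weak-adaptation and the weak-noise theories give a geometric sequence. One might therefore expect the exact SCCs to be geometric, with a corrected ratio. Part (b) below shows that this is false already for the simplest model.

\begin{corollary}\label{cor}
(a) Under (H), for all sufficiently small $\alpha>0$,
\[
\rho_k=\rho_1\lambda_1(\alpha)^{k-1}[1+O(\alpha)]<0\qquad\text{uniformly in }k\ge1 .
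\]
(b) For the perfect IF model with any $\mu,D,L,\ta>0$, there is $c>0$ such that
\[
\rho_1\rho_3-\rho_2^2=-c\,\alpha^3+O(\alpha^4).
\]
In particular, $(\rho_k)$ is not geometric for small $\alpha>0$.
\end{corollary}

\begin{proof}
We have $m_1>0$ by Lemma~\ref{lem:fpt}(iv), and $\chi_1<0$ because $q$ is a strictly decreasing function of $\tau$. So the leading coefficient of $A_1$ is negative. Part (a) follows from Eq.~(\ref{eq:weak}) with $J=1$, since $\lambda_1>r$.

With $J=2$ we get $\rho_1\rho_3-\rho_2^2=A_1A_2(\lambda_1-\lambda_2)^2+O(\alpha^4)$. It remains to show that the leading coefficient of $A_2$ is positive. For the perfect model, the martingale identity preceding Eq.~(\ref{eq:linear}) gives $\phi_0^L(s)=e^{-L\theta(s)}$ and $f_1=ze^{-\theta(1)z}$. Thus $\eta=-\theta(1)$. Integrating Eq.~(\ref{eq:sde}) up to $\tau$ gives
\begin{equation}\label{eq:wald}
\mu\,m(x)=L+x-x\,\E_xq .
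\end{equation}
Hence $\mu m_1=1-\varphi_1$ and $\mu m_2=\theta(1)(\varphi_1-\varphi_2)$, so that
\[
m_2-\eta m_1=\theta(1)(1-\varphi_2)/\mu>0 .
\]
Next, $\chi_j=-L\varphi_j\delta_j$ with $\delta_j=\theta'(0)-\theta'(j)$, and therefore
\[
\Gamma=L\varphi_2\Big[2\delta_1\frac{\varphi_1}{\varphi_1-\varphi_2}-\delta_2\frac{1+\varphi_1}{1-\varphi_2}\Big].
\]
Since $\theta'$ is decreasing and strictly convex, $0<\delta_2<2\delta_1$. The first fraction is at least as large as the second, because that inequality reduces to $\varphi_2\ge\varphi_1^2$. Thus $\Gamma>0$.
\end{proof}

\subsection{Negative correlations and spike-count variance reduction}

We return to arbitrary $\alpha$. The usual explanation of negative correlations is that a short interval leaves more adaptation behind. But a short interval also indicates that adaptation was low when it began, and this effect has the opposite sign. The next lemma shows that in the stationary state the first effect always prevails.

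\begin{lemma}\label{lem:sign}
Assume (H) and let $\alpha>0$. Let $f\in\HH$ be nonconstant, and real and nondecreasing on $[0,\infty)$. In the stationary state,
\begin{equation}
\Cov\big(\tau_0,f(\varepsilon_1)\big)\le\Cov\Big(\ln\frac{\varepsilon_1}{\varepsilon_1-\alpha},\,f(\varepsilon_1)\Big)<0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $u_n=\ln\varepsilon_n$. By Eq.~(\ref{eq:update}),
\[
\tau_0=(u_0-u_1)+\ln\frac{\varepsilon_1}{\varepsilon_1-\alpha}.
\]
The variables $\tau_0$, $u_n$, and $f(\varepsilon_n)$ are square integrable, and hence so is the last logarithm. The function $\Phi(u)=\int_{\ln\alpha}^uf(e^v)\,dv$ is convex, and $\Phi(u_n)$ is integrable. Convexity gives
\[
(u_0-u_1)f(\varepsilon_1)\le\Phi(u_0)-\Phi(u_1).
\]
By stationarity, both $u_0-u_1$ and the right side have mean zero. So $\Cov(u_0-u_1,f(\varepsilon_1))\le0$, which is the first inequality.

Being analytic and nonconstant, $f$ is strictly increasing. The function $\ln[\varepsilon/(\varepsilon-\alpha)]$ is strictly decreasing, and $\varepsilon_1$ is not deterministic. Chebyshev's covariance inequality gives the second claim.
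\end{proof}

\begin{theorem}\label{th:sign}
Assume (H), and let $\alpha>0$ and $D>0$.
\begin{enumerate}
\item[(a)] $\rho_1<0$.
\item[(b)] For the perfect IF model, $\sum_{k=1}^\infty\rho_k<0$.
\item[(c)] Suppose that, in the original units,
\begin{equation}\label{eq:cond}
g(v-L)-g(v)\ge\alpha/\ta\qquad\text{for all }v\le\Vt .
\end{equation}
Then $\sum_{k=1}^n\rho_k<0$ for every $1\le n\le\infty$. For the leaky IF model, the condition is $\alpha\le L\ta/\tm$.
\end{enumerate}
\end{theorem}

For the leaky model simulated in Ref.~\cite{urda2011}, with $L=1$ and $\ta/\tm=10$, part (c) covers all $\alpha\le10$, at any input and noise intensity.

\begin{proof}
(a) We have $R_1=\Cov(\tau_0,m(\varepsilon_1))$. Apply Lemmas~\ref{lem:fpt}(iv) and \ref{lem:sign}.

For the sums, define
\[
h_n=\sum_{i<n}T^im,\qquad h_\infty=\sum_{i\ge0}T^i[m-\nu(m)] .
\]
The series converges in $\HH$ by Lemma~\ref{lem:stat}. By the Markov property,
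\[
\sum_{k=1}^nR_k=\Cov\big(\tau_0,h_n(\varepsilon_1)\big)\qquad(1\le n\le\infty).
\]
None of these functions is constant. Indeed, $(1-T)h_\infty=m-\nu(m)\neq0$. Also $(1-T)h_n=m-T^nm$, and $T^nm=m$ would imply $m=Q_0m$. By Lemma~\ref{lem:sign}, it suffices to show that the relevant $h_n$ is nondecreasing.

(b) Equation~(\ref{eq:wald}) reads $\mu m=L+\alpha+(1-T)z$. The series telescopes, and $h_\infty(z)=z/\mu+\text{const}$.

(c) For finite $n$, $h_n(x)$ is the mean time of the $n$th spike when $\varepsilon_0=x$. We show that this time is nondecreasing in $x$ for each noise path. (A similar ordering for discrete-time neurons with an adaptive threshold appears in Ref.~\cite{resets}.)

Drive two copies $(V,x)$ and $(\tilde V,\tilde x)$ with the same noise, starting from $V=\tilde V=\Vr$ and $0\le x(0)<\tilde x(0)$. By Lemma~\ref{lem:fpt}(ii), each ISI exceeds some fixed length with conditional probability at least $1/2$, so spikes do not accumulate. Let $d(t)$ be the spike count of the first copy minus that of the second. The functions
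\[
X=V-\tilde V+Ld,\qquad Y=\tilde x-x+\alpha d
\]
are continuous across spikes, and the noise cancels from them. Between spikes,
\[
\dot X=b(V)-b(\tilde V)-\alpha d+Y,\qquad \dot Y=-Y+\alpha d .
\]
Suppose that $d$ first becomes negative at a finite time $t_*$. Before $t_*$ we have $Y\ge Y(0)e^{-t}>0$. In our units Eq.~(\ref{eq:cond}) is $b(v-L)-b(v)\ge\alpha$, and applying it $d$ times gives
\[
b(\tilde V)+\alpha d\le b(\tilde V-Ld)=b(V-X).
\]
Therefore $\dot X\ge-\Lambda|X|+Y$ before $t_*$, where $\Lambda$ is a Lipschitz constant of $b$ on the bounded range involved. Since $X(0)=0$, it follows that $X>0$ on $(0,t_*]$. But just before $t_*$ we have $d=0$ and $\tilde V\to\Vt$, so $X(t_*)\le0$. This is a contradiction.

Thus $d\ge0$ at all times, and each $h_n$ is nondecreasing. So is $h_\infty=\lim_n[h_n-n\nu(m)]$.
\end{proof}

The asymptotic Fano factor is $\text{CV}^2(1+2\sum_k\rho_k)$, where CV is the coefficient of variation of the ISIs \cite{cox}. In cases (b) and (c) it is therefore strictly smaller than that of a renewal train with the same ISI distribution. In case (c) the reduction is already present for any finite number $n\ge2$ of intervals:
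\[
\Var(\tau_1+\dots+\tau_n)=R_0\Big(n+2\sum_{j=1}^{n-1}\sum_{k=1}^j\rho_k\Big)<nR_0 .
\]

\section{Discussion and concluding remarks}

Under (H), the memory of an adapting one-dimensional IF neuron is carried by a compact operator with rapidly decaying eigenvalues, at any adaptation strength and noise intensity. The geometric law of Ref.~\cite{urda2011} describes the slowest mode of this operator at the onset of correlations. The FPT coefficients introduced for that perturbative calculation also determine the correlations at every $\alpha$, through Eq.~(\ref{eq:main}). No deterministic firing cycle is needed, so the results include noise-driven and bursting regimes.

The negative sign at lag one has a simple origin. It follows from the update rule, stationarity, and the fact that more adaptation lengthens the mean interval. A statement of the same generality should not be expected at higher lags. For strong adaptation, weak-noise theory and simulations give $\rho_2>0$ \cite{schwalger2013}.

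Several questions remain. The constants in Eq.~(\ref{eq:main}) depend on the parameters and have not been made explicit. In particular, we claim no uniformity as $D\to0$, and we have not tested numerically which $N$ is needed in practice. We do not know whether $\sum_k\rho_k<0$ for the leaky model when $\alpha>L\ta/\tm$. Finally, the proofs use white noise and a single spike-triggered current. Colored noise, subthreshold adaptation, and multiple adaptation time scales would require further arguments.

\end{document}
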